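# Frozen Subspaces in Reweighted Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task feature learning, matrix iteratively reweighted least squares (IRLS), and linear recursive feature machines share an iteration that alternates between fitting a linear model and updating a feature covariance. It alternately minimizes a convex objective equivalent to nuclear norm regularization, but its convergence guarantees require smoothing the covariance by some $\varepsilon_t>0$. We determine how much smoothing is needed: a decreasing schedule $\varepsilon_t\to0$ solves every instance if and only if $\sum_t\varepsilon_t=\infty$. With no smoothing, or with geometric smoothing, the iteration misses the minimizer from almost every start on every nondegenerate regression problem with a low rank solution. The matrix form of the Straszak–Vishnoi conjecture is false even for one linear constraint, where no smoothing rule, adaptive or not, gives linear convergence. The cause is that the learned subspace stops rotating before it reaches the optimal one.

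## 1 Introduction

A simple way to learn features is to fit a model, emphasize the directions that it uses, and fit again. For matrix-valued linear models, this procedure underlies multi-task feature learning [1, 2], IRLS for low rank recovery [3, 4], and linear recursive feature machines [5, 6]. With square root reweighting, it is alternating minimization of a jointly convex function whose minimizers solve a nuclear norm problem.

Convexity does not settle its convergence, because the learned covariance is singular at a low rank solution. Existing analyses therefore smooth the covariance. They either keep the smoothing fixed, which changes the solution, or reduce it under a null space property of the measurements. For vectors, Straszak and Vishnoi [7, Conjecture 3.2] conjectured that smoothing is unnecessary: plain IRLS should reach an $\ell_1$ minimizer from almost every start. To our knowledge, neither the matrix form of this conjecture nor the amount of smoothing needed on a general instance has been determined. This leads to two questions.

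*Does reweighting find the nuclear norm minimizer without smoothing?*
*If not, how quickly may the smoothing be removed?*

We make three contributions.

- We disprove the matrix form of the conjecture by solving the iteration exactly for one measurement. On the same instances, the optimality gaps are not summable under any smoothing rule.
- We show that failure is typical. On every nondegenerate low rank regression problem, almost every start fails under zero, geometric, or summable polynomial smoothing.
- We prove that $\sum_t\varepsilon_t=\infty$ is necessary and sufficient for a schedule to solve all instances. We also show that neither the identity start nor harmonic mean weights repair the unsmoothed method.

These failures come from the rotation of eigenvectors, so they say nothing about the vector conjecture. They also do not contradict recovery guarantees under a null space property.

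**Related work.** The algorithm of Argyriou et al. [1] is unsmoothed and differs from ours by a trace normalization, which has no effect under equality constraints. Their journal paper [2] proves convergence for fixed smoothing, and Beck [12] gives rates for IRLS with fixed smoothing. Guarantees with vanishing smoothing under null space properties appear in [8, 9] for vectors and in [3, 4] for matrices. Aravkin et al. [15] exhibit failures of one vector smoothing rule. Kümmerle and Sigl [10] identified a weakness of one-sided weights and introduced harmonic mean weights, and Kümmerle et al. [11] study tight majorizations and convergence rates for nuclear norm IRLS.

Our sufficiency proof adapts the argument of [12] to varying smoothing. Our almost-everywhere result follows the plan used for saddle point avoidance [14], in which a local null set is pulled back along the iteration. The stable manifold theorem used there does not apply here, since the update varies in time and is not differentiable at its limit.

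Complete proofs are given in Appendix A.

## 2 A reweighting framework

We begin with the joint objective and the iteration that it induces.

**Notation.** Coefficient matrices lie in $\mathbb R^{d\times n}$ with $2\le d\le n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for the induced norm of linear maps between matrix spaces. The nuclear norm is $\|\cdot\|_*$, the $i$-th largest singular value is $\sigma_i$, and the spectral radius is $\rho$. "Almost every" refers to Lebesgue measure. The constant $c$ may change between occurrences.

### 2.1 Joint optimization over features and coefficients

Given a linear map $\mathcal A\colon\mathbb R^{d\times n}\to\mathbb R^m$, data $y$, and $\lambda>0$, we wish to minimize
$$F(X)=\ell(X)+\|X\|_*,\qquad \ell(X)=\tfrac1{2\lambda}\|\mathcal AX-y\|^2 .$$
We also allow $\lambda=0$, in which case $\mathcal A$ is surjective and $\ell$ enforces $\mathcal AX=y$. The optimal value is $F_*$. For a feature covariance $D\succ0$, define
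$$J_\varepsilon(X,D)=\ell(X)+\tfrac12\operatorname{tr}\big(D+D^{-1}(XX^\top+\varepsilon^2I)\big).$$
For $P\succeq0$ we have
$$\operatorname{tr}(D+D^{-1}P)-2\operatorname{tr}P^{1/2}=\|D^{-1/2}(D-P^{1/2})\|^2. \tag{1}$$
This gives the standard variational formula [2, 13]
$$\inf_{D\succ0}J_\varepsilon(X,D)=F_\varepsilon(X):=\ell(X)+\operatorname{tr}(XX^\top+\varepsilon^2I)^{1/2},\qquad F\le F_\varepsilon\le F+d\varepsilon .$$

### 2.2 Alternation and smoothing

Minimizing $J_\varepsilon$ over $X$ gives
$$X(D)=DG(D),\qquad G(D)=\mathcal A^*(\mathcal AD\mathcal A^*+\lambda I)^{-1}y,$$
where $D$ acts by left multiplication. We use these formulas for every symmetric $D$ at which the inverse exists. Put $T_\varepsilon(D)=(X(D)X(D)^\top+\varepsilon^2I)^{1/2}$. From a start $D_0\succ0$, the iteration is
$$X_{t+1}=X(D_t),\qquad D_{t+1}=T_{\varepsilon_{t+1}}(D_t). \tag{2}$$

A **schedule** is a nonincreasing sequence $\varepsilon_t\to0$ fixed in advance. It is **regular** if it is eventually zero or if $\varepsilon_{t+1}/\varepsilon_t$ converges. Geometric and polynomial schedules are regular. Under a schedule, if all $D_t\succ0$, then $F_{\varepsilon_t}(X_t)$ is nonincreasing, so $F(X_t)$ has a limit.

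## 3 Convergence of reweighted feature learning

Near a rank $r$ solution, the leading eigenspace of $D_t$ moves by $O(\sigma_{r+1}(D_t))$ per step. The eigenvalue $\sigma_{r+1}(D_t)$ decays geometrically unless smoothing replenishes it. Summable smoothing therefore allows the subspace only a finite amount of further motion.

### 3.1 A single measurement

The effect is already visible with one constraint.

**Theorem 1.** *Let $\lambda=0$ with the single constraint $\langle A,X\rangle=1$, where $A$ has rank $d$ and $1=\sigma_1(A)>\sigma_2(A)$, so that $F_*=1$. Suppose the leading left singular vector $u$ of $A$ is not an eigenvector of $D_0$. For every sequence $\varepsilon_t\ge0$:*

1. *If $\sum_t\varepsilon_t<\infty$, then $F(X_t)$ does not converge to $F_*$.*
2. *In all cases, $\sum_t(F(X_t)-F_*)=\infty$.*
3. *If $\varepsilon_t\equiv0$, then $D_t$ is a multiple of $D_0W^t$, where $W=D_0^{-1}(D_0AA^\top D_0)^{1/2}$, and $F(X_t)\to1/\rho(W)$.*

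*Proof sketch.* The angle between $u$ and the leading eigenvector of $D_t$ never vanishes. Each step removes at most a fraction $O(\sigma_2(D_t)/\sigma_1(D_t))$ of it. These fractions are summable if the gaps are, or if the iteration converges under summable smoothing. The angle then cannot tend to zero. ∎

The hypothesis holds for almost every $D_0$, so the matrix form of the conjecture is false. Since the theorem covers every sequence $\varepsilon_t$, it covers adaptive rules, and none of them achieves a rate $O(t^{-1-\delta})$ with $\delta>0$.

The limit can also be arbitrarily poor. Take $A\propto\begin{pmatrix}\eta&0\\1&2\eta\end{pmatrix}$ with $\eta>0$ small, let $V$ be a matrix of its eigenvectors, and set $D_0=V^{-\top}V^{-1}$. Then $D_0A\succ0$, so $W=A$, and the limit exceeds $F_*/(2\eta)$. By continuity, the same holds for nearby starts.

### 3.2 General regression problems

We next allow an arbitrary design, including an underdetermined one.

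**Assumption 1.** *The instance has the following properties:*

1. *$\lambda>0$, and $F$ has a unique minimizer $X_*$, of rank $r$ with $0<r<d$.*
2. *The certificate $G_*=\mathcal A^*(y-\mathcal AX_*)/\lambda$ satisfies $g_*:=\sigma_{r+1}(G_*)<1$.*
3. *Both $G_*$ and $\mathcal A^*y$ have rank $d$.*

The second condition is strict complementarity. The third favors the algorithm, since it ensures that $D_t$ keeps full rank from almost every start. If $\lambda>0$ and $\mathcal A$ is injective, every requirement other than $0<r<d$ holds for almost every $y$ (Appendix A.3.2). Our main result is the following.

**Theorem 2.** *Under Assumption 1, fix a regular schedule with $\sum_t\varepsilon_t<\infty$. For almost every $D_0\succ0$, all $D_t$ are positive definite and*
$$\lim_{t\to\infty}F(X_t)>F_* .$$
*If $g_*<1/\sqrt2$, the schedule need not be regular.*

The proof shows that, near the solution, a fixed number of steps contracts every perturbation except a rotation of the leading subspace. The main difficulty is that the small eigenvalues of $D_t$ can lie on many different scales.

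A divergent sum, in contrast, always suffices.

**Proposition 3.** *For every instance, start, and positive schedule, let $R=2F_{\varepsilon_1}(X_1)$. For $1\le s<T$,*
$$F(X_T)-F_*\le d\varepsilon_s+\frac{2R^2}{\sum_{t=s}^{T-1}\varepsilon_t}.$$
*If $F-F_*\ge\mu\operatorname{dist}(\cdot,\arg\min F)^2$ near the solution set, then $\varepsilon_t=\beta/t$ with $\beta>2/\mu$ gives $F(X_t)-F_*=O(1/t)$.*

The instances of Theorem 1 satisfy this growth condition, so the best polynomial rate attainable on them is exactly $1/t$. Theorem 1 and Proposition 3 also give the threshold.

**Corollary 4.** *For a schedule, the following are equivalent: (a) $F(X_t)\to F_*$ on every instance from every start; (b) this holds on every instance from almost every start; (c) $\sum_t\varepsilon_t=\infty$.*

### 3.3 The identity start and two-sided weights

The usual start $D_0=I$ could in principle always be exceptional. In fact it fails on an open set of instances.

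**Proposition 5.** *There are a $3\times3$ instance with $\lambda=0$ and a $\delta>0$ with the following property. If $(\mathcal A,y,\lambda)$ is within $\delta$ of that instance, $\|D_0-I\|\le\delta$, and $\sum_t\varepsilon_t\le\delta$, then $F(X_t)\ge1.1F_*$ for all $t\ge1$.*

Harmonic mean weights [10] replace left multiplication by $D_t$ with
$$\mathcal H_t(G)=\tfrac12\big((X_tX_t^\top)^{1/2}G+G(X_t^\top X_t)^{1/2}\big).$$
The subspaces can now rotate without smoothing. However, their rotation can repeatedly cancel the growth of a missing singular value.

**Proposition 6.** *Let $F(X)=\frac12\|X-B\|^2+\|X\|_*$ with $B=\operatorname{diag}(1.4,1.2)$, whose minimizer is $\operatorname{diag}(0.4,0.2)$. From a nonempty open set of starts, the harmonic mean iteration $X_{t+1}=\mathcal H_t(I+\mathcal H_t)^{-1}B$ converges to $\operatorname{diag}(0.4,0)$.*

## 4 Discussion

Smoothing is usually introduced to keep the weights finite. For matrices it also keeps the learned subspace moving, and this second role determines how fast it may decay. Several questions remain.

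**Exact recovery.** When $\lambda=0$ and the measurements overdetermine a low rank solution, generic nearby subspaces of the same dimension contain no feasible matrix. Our local analysis does not apply there, and we do not know whether unsmoothed reweighting typically succeeds.

**Irregular schedules.** Corollary 4 covers all schedules. Theorem 2 leaves open the combination of an irregular summable schedule with $g_*\ge1/\sqrt2$.

**Other weights.** Proposition 6 does not identify the smoothing threshold for harmonic mean weights. It would also be useful to know the threshold for the nonconvex exponents used in recursive feature machines [5].

## A Technical details

### A.1 Behavior near a low rank fixed point

Let $\bar D=T_0(\bar D)$ have rank $r$ with $0<r<d$, and let $\mathcal A\bar D\mathcal A^*+\lambda I$ be invertible. Write $\Pi(\cdot)$ for the spectral projector of the $r$ largest eigenvalues, and define
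$$\Xi(D)=\Pi\big(X(D)X(D)^\top\big)-\Pi(D).$$
This function is smooth on the symmetric matrices near $\bar D$, and $\Pi(T_\varepsilon D)=\Pi(D)+\Xi(D)$ for every $\varepsilon$. It vanishes at nearby $D\succeq0$ of rank $r$, since $DG(D)$ then has the same range as $D$.

**Lemma 7.** *Let $q>\max\{\|G(\bar D)z\|:X(\bar D)z=0,\ \|z\|=1\}$. For all $D\succeq0$ near $\bar D$ and all $\varepsilon\ge0$,*
$$\sigma_{r+1}(T_\varepsilon D)\le q\,\sigma_{r+1}(D)+\varepsilon,\qquad \|\Xi(D)\|\le c\,\sigma_{r+1}(D).$$
*These bounds hold uniformly under small perturbations of $(\mathcal A,y,\lambda)$.*

*Proof.* The matrix $\Pi(D)G(D)$ has rank $r$ near $\bar D$. Its kernel therefore varies continuously, and it equals $\ker X(\bar D)$ at $\bar D$. For unit $z$ in this kernel,
$$\|X(D)z\|=\|D(I-\Pi(D))G(D)z\|\le q\,\sigma_{r+1}(D).$$
The min–max principle gives the first bound. The second holds because $\Xi$ is Lipschitz and $\Xi(D\Pi(D))=0$. Both arguments are uniform because $G$ is jointly smooth in $D$ and the data. ∎

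### A.2 The recursion with a constant certificate

For $S\succ0$ and square $Z$, let $\mathcal P_S(Z)$ be the symmetric solution $H$ of $SH+HS=ZS+SZ^\top$. In an eigenbasis of $S$ with eigenvalues $s_i$,
$$\mathcal P_S(Z)_{ij}=\frac{s_jZ_{ij}+s_iZ_{ji}}{s_i+s_j}.$$
Thus $\|\mathcal P_S\|\le\sqrt2$, and $\mathcal P_S$ is unchanged by scaling $S$. It is also the orthogonal projection onto the symmetric matrices in the norm $\|Z\|_S=\|S^{-1/2}Z\|$.

A **run** with matrix $M\succ0$ is a sequence $S_t\succ0$ satisfying
$$S_{t+1}^2=S_tMS_t+\eta_{t+1}^2I,$$
where $\eta_t\ge0$ is nonincreasing and $S_0\succeq\eta_0I$. The derivative of $S_{t+1}$ with respect to $S_t$ is
$$\mathcal T_tH=\mathcal P_{S_{t+1}}(HW_t),\qquad W_t=MS_tS_{t+1}^{-1}.$$
Put $g=\sigma_1(M)^{1/2}$. The recursion gives $\sigma_1(M^{1/2}S_tS_{t+1}^{-1})\le1$, so $\sigma_1(W_t)\le g$ and $\|\mathcal T_t\|\le\sqrt2g$.

#### A.2.1 Unsmoothed runs

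**Lemma 8.** *If $\eta_t=0$ for $t\ge1$, then $S_t=S_0W^t$, where $W=S_0^{-1}S_1$ satisfies $WW^\top=M$. Moreover, $\|\mathcal T_{t-1}\cdots\mathcal T_0\|\le(1+3t)g^t$.*

*Proof.* We have $WW^\top=S_0^{-1}S_1^2S_0^{-1}=M$. With $Z=S_0^{-1/2}S_1S_0^{-1/2}\succ0$, the matrix $S_0W^t=S_0^{1/2}Z^tS_0^{1/2}$ is symmetric positive definite. Also $(S_0W^{t+1})^2=(S_0W^t)WW^\top(S_0W^t)^\top$, so $S_t=S_0W^t$ by induction.

Differentiate this identity in a direction $H_0$, and write $H_t$ for the derivative of $S_t$. Since $S_0W^j=(W^\top)^jS_0$ and $S_0\dot W=H_1-H_0W$,
$$H_t=H_0W^t+\sum_{j=0}^{t-1}(W^\top)^j(H_1-H_0W)W^{t-1-j}.$$
Finally, $\|H_1-H_0W\|\le(\sqrt2+1)g\|H_0\|$. ∎

#### A.2.2 Separation of scales

**Lemma 9.** *For each $k$, let $S_t^k\succ0$ and nonincreasing $\eta_t^k\ge0$ satisfy*
$$S_0^k\succeq\eta_0^kI,\qquad (S_{t+1}^k)^2=S_t^kM_t^kS_t^k+(\eta_{t+1}^k)^2I.$$
*For each $t$, suppose these terms are defined for large $k$ and $M_t^k\to M\succ0$. Along a subsequence, there are an orthogonal decomposition $E_1\oplus\dots\oplus E_p$, scales $\tau_a^k>0$, and a run $(S_{t,a})_t$ on each $E_a$ with matrix $M_a\preceq M_{aa}$, such that:*

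1. *$S_t^k/\tau_1^k\to S_{t,1}\oplus0$. The runs with $a<p$ are unsmoothed, and the last has $\eta_t=\lim_k\eta_t^k/\tau_p^k$.*
2. *$W_t^k=M_t^kS_t^k(S_{t+1}^k)^{-1}$ converges to a block lower triangular matrix whose diagonal blocks are the matrices $W_{t,a}$ of these runs.*
3. *$\mathcal P_{S_t^k}$ converges to the map $Z\mapsto H$ with $H_{ba}=Z_{ba}$ for $b>a$ and $H_{aa}=\mathcal P_{S_{t,a}}(Z_{aa})$.*

*Proof.* Pass to a subsequence along which an eigenbasis of $S_0^k$ converges, as do the ratios of its consecutive decreasing eigenvalues. Start a new group whenever such a ratio tends to zero. Let $E_a$ be the limiting span of group $a$ and $\tau_a^k$ its smallest eigenvalue, so that $\tau_{a+1}^k/\tau_a^k\to0$. After conjugating by orthogonal matrices tending to $I$, we may assume that $S_0^k$ is block diagonal.

Let $\Lambda_k=\bigoplus_a\tau_a^kI$ and $L_t^k=\Lambda_k^{-1}S_t^k$. Then
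$$L_{t+1}^k(L_{t+1}^k)^\top=L_t^kM_t^k(L_t^k)^\top+(\eta_{t+1}^k)^2\Lambda_k^{-2}.$$
Since $\eta_t^k\le\tau_p^k$, induction on $t$ shows that $L_t^k$ and its inverse are bounded in $k$. Along a diagonal subsequence, $L_t^k\to L_t$ and $\eta_t^k/\tau_p^k\to\eta_t$ for every $t$.

Symmetry of $S_t^k$ gives $\tau_a^k(L_t^k)_{ab}=\tau_b^k(L_t^k)_{ba}^\top$. Hence $L_t$ is block lower triangular. Its diagonal blocks $S_{t,a}$ are positive semidefinite and invertible. With $I_p$ the projector onto $E_p$,
$$L_{t+1}L_{t+1}^\top=L_tML_t^\top+\eta_{t+1}^2I_p. \tag{3}$$
Factor $M=CC^\top$ with $C$ block lower triangular, and put $M_a=C_{aa}C_{aa}^\top\preceq M_{aa}$. Comparing the pivots of block Gaussian elimination on the two sides of (3) gives
$$S_{t+1,a}^2=S_{t,a}M_aS_{t,a}+\mathbf 1_{a=p}\,\eta_{t+1}^2I.$$
This proves item 1. Item 2 follows from
$$\lim_kW_t^k=ML_t^\top L_{t+1}^{-\top}=L_t^{-1}\big(L_{t+1}-\eta_{t+1}^2I_pL_{t+1}^{-\top}\big),$$
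because $I_pL_{t+1}^{-\top}$ has only a $(p,p)$ block.

For item 3, the bounded matrices $Y^k=\mathcal P_{S_t^k}(Z)-Z$ satisfy $Y^kS_t^k+S_t^k(Y^k)^\top=0$. Let $Y$ be any limit point, and divide block $(b,a)$ of this equation by $\tau_a^k$. For $b>a$, the limit is $\sum_{j\le a}Y_{bj}(L_t)_{aj}^\top=0$, so $Y_{ba}=0$ by induction on $a$. For $b=a$, the limit is then $Y_{aa}S_{t,a}+S_{t,a}Y_{aa}^\top=0$, as required. ∎

By items 2 and 3, the limit of $H\mapsto\mathcal P_{S_{t+1}^k}(HW_t^k)$ is block triangular. Indeed, for $b\ge a$, output block $(b,a)$ depends only on $H_{ba}$ and on blocks with a larger index sum. Its diagonal parts are
$$H_{ba}\mapsto H_{ba}W_{t,a}\quad(b>a),\qquad H_{aa}\mapsto\mathcal T_{t,a}H_{aa}. \tag{4}$$

#### A.2.3 Stability of runs

Call a bounded sequence of linear maps **stable** if $\|\mathcal T_{t-1}\cdots\mathcal T_s\|\le cq^{t-s}$ for all $s<t$, with some $c$ and $q<1$. A bounded block triangular sequence with stable diagonal parts is stable, by variation of constants. We also need a standard compactness fact, with termwise convergence as the topology.

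**Lemma 10.** *Let $\mathcal K$ be a compact, shift-invariant set of sequences $(\mathcal T_t)_{t\ge0}$, each of which is stable. For every $\delta>0$ there is an $N$ with $\|\mathcal T_{N-1}\cdots\mathcal T_0\|\le\delta$ throughout $\mathcal K$. Consequently, a bounded sequence is stable if every limit of its shifts by $s_k\to\infty$ is stable.*

*Proof.* The open sets $\{\|\mathcal T_{t-1}\cdots\mathcal T_0\|<1/2\}$ cover $\mathcal K$, so finitely many of them do. By shift invariance, any long product splits into pieces of bounded length and norm below $1/2$, followed by a bounded remainder. For the consequence, apply this to the set of limits of shifts with $\delta=1/4$. Every sufficiently late product of length $N$ then has norm at most $1/2$. ∎

**Lemma 11.** *The derivatives $\mathcal T_t$ of a run are stable if $g<1/\sqrt2$, or if $g<1$ and $\eta_t=\eta_0\theta^t$ with $\theta\in[0,1]$.*

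*Proof.* The first case follows from $\|\mathcal T_t\|\le\sqrt2g$. In the second, Lemma 8 applied at each starting time handles $\eta_0\theta=0$. Assume $\eta_0\theta>0$, and induct on the dimension.

By Lemma 10, it suffices to consider a limit of shifts. Apply Lemma 9 to $S_t^k=S_{s_k+t}$. All the limiting runs again have geometric smoothing. If $p\ge2$, the diagonal parts (4) are stable by induction and the bound $\sigma_1(W_{t,a})\le g$. If $p=1$ and the limiting smoothing vanishes, Lemma 8 applies.

In the remaining case, $Y_t=S_t/\eta_t$ has positive definite limits along these shifts and satisfies
$$Y_{t+1}^2=Y_tM'Y_t+I,\qquad M'=M/\theta^2.$$
Consider
$$\Psi(Y)=\operatorname{tr}(Y+Y^{-1}-YM')=\min_Z\Big[\operatorname{tr}\big(Y+Y^{-1}(ZZ^\top+I)\big)-2\langle M'^{1/2},Z\rangle\Big].$$
The minimum is attained at $Z=YM'^{1/2}$. By (1), one step of the recursion strictly decreases $\Psi$, unless it starts at a fixed point. Since $\Psi(Y_t)$ is monotone with a convergent subsequence, it converges. The limiting sequence is therefore a fixed point $Y$.

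It follows that $M'=I-Y^{-2}$, so the limiting $W_t=M/\theta$ commutes with $Y$. In a common eigenbasis, the limiting derivative multiplies each entry by a convex combination of two eigenvalues of $W_t$. Its norm is thus at most $g<1$. ∎

### A.3 Proofs of the main results

#### A.3.1 Proof of Theorem 1

Let $M=AA^\top$, $\gamma=\sigma_2(A)$, and $\nu=\sigma_d(A)$, and let $v$ be the leading right singular vector of $A$. For feasible $X$, put $x=u^\top Xv$. Since $A-(1-\gamma)uv^\top$ has spectral norm $\gamma$,
$$\|X\|_*-1\ge(1-\gamma)(\|X\|_*-x)\ge(1-\gamma)\frac{\|X-xuv^\top\|^2}{2\|X\|}.$$
Also $|x-1|\le\|A\|\,\|X-xuv^\top\|$. Hence $X_*=uv^\top$ is the unique minimizer, and $F$ grows quadratically near it.

If $u$ is an eigenvector of $D_{t+1}$, it is one of $P=D_tMD_t$. It is then also one of $D_t=M^{-1/2}(M^{1/2}PM^{1/2})^{1/2}M^{-1/2}$. Thus $u$ is an eigenvector of no $D_t$. Let $u_t$ be a leading unit eigenvector of $D_t$, and set
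$$\omega_t=\sin\angle(u_t,u)>0,\qquad\kappa_t=\sigma_2(D_t)/\sigma_1(D_t).$$

We claim that $X_t\to X_*$ and $\sum_t\kappa_t<\infty$ cannot both hold. For one step, rescale so that $\sigma_1(D_t)=1$, and let $\Pi^\perp=I-u_tu_t^\top$. Then
$$\|\Pi^\perp Pu_t\|=\|D_t\Pi^\perp(M-I)u_t\|\le\kappa_t\omega_t,\qquad\sigma_1(\Pi^\perp P\Pi^\perp)\le\kappa_t^2,\qquad\sigma_1(P)\ge\nu^2 .$$
Applying $\Pi^\perp$ to $Pu_{t+1}=\sigma_1(P)u_{t+1}$ gives $(\nu^2-\kappa_t^2)\|\Pi^\perp u_{t+1}\|\le\kappa_t\omega_t$. The sine of the angle is a metric on lines, so
$$\omega_{t+1}\ge(1-2\kappa_t/\nu^2)\,\omega_t\qquad\text{whenever }\kappa_t^2\le\nu^2/2 .$$
If $\sum_t\kappa_t<\infty$, then $\omega_t$ stays bounded away from zero. But $X_t\to X_*$ forces $\omega_t\to0$, which proves the claim.

For item 1, suppose $F(X_t)\to1$. Then $X_t\to X_*$ and $D_t\to uu^\top$. Lemma 7 with $\gamma<q<1$ gives $\sum_t\kappa_t<\infty$, contradicting the claim.

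For item 2, von Neumann's trace inequality and $X_{t+1}=D_tA/\operatorname{tr}(D_tM)$ give
$$F(X_{t+1})-1\ge(1-\gamma)\sigma_2(X_{t+1})\ge(1-\gamma)\nu\kappa_t/d.$$
Summable gaps would again contradict the claim.

For item 3, Lemma 8 gives $D_t\propto S_t=D_0W^t$. Since $\operatorname{tr}(S_tM)=\operatorname{tr}(W^\top S_tW)=\operatorname{tr}S_{t+2}$, we have $F(X_{t+1})=\operatorname{tr}S_{t+1}/\operatorname{tr}S_{t+2}$. In the notation of that lemma, $\operatorname{tr}S_t=\operatorname{tr}(D_0Z^t)$ with $Z\succ0$ similar to $W$. The ratio therefore tends to $1/\rho(W)$. ∎

#### A.3.2 Proof of Theorem 2

By the optimality condition $G_*\in\partial\|X_*\|_*$, we can choose orthonormal bases in which
$$X_*=\Sigma\oplus0,\qquad G_*=I_r\oplus G_2,\qquad\sigma_1(G_2)=g_*,$$
with $\Sigma\succ0$ diagonal. Put $D_*=(X_*X_*^\top)^{1/2}$ and $\Pi_*=\Pi(D_*)$. Since $D_*G_*=X_*$, we have $G(D_*)=G_*$ and $T_0(D_*)=D_*$. For symmetric $H$, write $H^\circ=(I-\Pi_*)H\Pi_*$.

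**Step 1: the derivative.** For $D\succ0$ near $D_*$, the matrix $G=G(D)$ has rank $d$, so $D^+=T_\varepsilon(D)\succ0$. With $Q=(D^+)^{-1}X(D)$, differentiation gives
$$dT_\varepsilon(D)H=\mathcal P_{D^+}(\dot XQ^\top),\qquad\dot X=HG+D\dot G,\qquad\dot G=-\lambda^{-1}\mathcal A^*\mathcal A\dot X. \tag{5}$$
Since $\sigma_1(Q)\le1$, these derivatives are uniformly bounded. By continuity, $T_\varepsilon$ is Lipschitz on the positive semidefinite matrices near $D_*$, uniformly in $\varepsilon$. Also $\|T_\varepsilon(D_*)-D_*\|\le\sqrt d\,\varepsilon$.

At $D_*$, the lower left block of $\dot X$ is that of $H$, which we call $H_{21}$. Thus the derivatives of $\Pi(D)$ and $\Pi(X(D)X(D)^\top)$ both have zero diagonal blocks and lower left block $H_{21}\Sigma^{-1}$. In particular, $d\Xi(D_*)=0$. For $D,\tilde D$ near $D_*$ and $e=\|D-D_*\|+\|\tilde D-D_*\|$, it follows that
$$\|\Xi(D)-\Xi(\tilde D)\|\le ce\|D-\tilde D\|, \tag{6}$$
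$$\|(D-\tilde D)^\circ\|\le c\|\Pi(D)-\Pi(\tilde D)\|+ce\|D-\tilde D\|. \tag{7}$$

**Step 2: limiting derivatives.** Start the iteration at times $s_k\to\infty$ from positive definite matrices $D^k\to D_*$ with $D^k\succeq\varepsilon_{s_k}I$. Let $\mathcal K$ be the set of all termwise limits $(\mathcal J_t)_{t\ge0}$ of the resulting sequences of derivatives. This set is bounded, closed, and shift invariant.

Fix a member of $\mathcal K$, and apply Lemma 9 to its defining orbits with $M=G_*G_*^\top$. The first group $E_1$ is the range of $D_*$, and $S_{t,1}\propto\Sigma$. Every limit of $Q$ satisfies $D_*Q=X_*$ and $\sigma_1(Q)\le1$, so it has the form $I_r\oplus Q_2$. Hence the limit of $W_t^k=GQ^\top$ has the form $I_r\oplus G_2Q_2^\top$.

The term $D_*\dot GQ^\top$ in (5) occupies only the first block row. By item 3 of Lemma 9, it affects only the $(1,1)$ output block. Consequently, $\mathcal J_t$ preserves $\mathcal V=\{H:H^\circ=0\}$ and is block triangular there. Its diagonal parts are those of (4) with $a\ge2$, together with a fixed map $\mathcal B$ on the $(1,1)$ block.

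The parts with $a\ge2$ are stable by Lemma 11. Indeed, $M_a\preceq g_*^2I$, and a regular schedule produces geometric limiting smoothing.

To examine $\mathcal B$, take $H=H_{11}\oplus0$. Then $\dot X$ vanishes below row $r$, and its first $r$ rows $Y$ satisfy
$$Y+\Sigma\,\mathcal CY=(H_{11}\ \ 0),$$
where $\mathcal C\succeq0$ is the compression of $\mathcal A^*\mathcal A/\lambda$ to those rows. Since $\mathcal BH_{11}=\mathcal P_\Sigma(\dot X_{11})$,
$$\|\mathcal BH_{11}\|_\Sigma^2\le\|Y\|_\Sigma^2\le\|H_{11}\|_\Sigma^2-2\langle Y,\mathcal CY\rangle .$$
If $\langle Y,\mathcal CY\rangle=0$, then $\mathcal A(H_{11}\oplus0)=0$. In that case $X_*+\tau(H_{11}\oplus0)$ is a minimizer for small $\tau$, with the same certificate, so uniqueness gives $H_{11}=0$. Thus $\mathcal B$ is a strict contraction in $\|\cdot\|_\Sigma$, and every member of $\mathcal K$ is stable on $\mathcal V$.

**Step 3: contraction up to rotation.** Lemma 10 provides an $N$ such that, throughout $\mathcal K$,
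$$\|\mathcal J_{N-1}\cdots\mathcal J_0H\|\le\tfrac18\|H\|+c\|H^\circ\|.$$
Let $\Phi_s=T_{\varepsilon_{s+N}}\circ\dots\circ T_{\varepsilon_{s+1}}$. There are $s_0$ and $\delta_0>0$ such that $d\Phi_s$ obeys the same bound, with $\frac14$ in place of $\frac18$, for all $s\ge s_0$ on the convex set
$$\mathcal U_s=\{D\succ0:\ D\succeq\varepsilon_sI,\ \|D-D_*\|\le\delta_0\}.$$
Otherwise, a sequence of violations would yield a violating member of $\mathcal K$. Integrate along segments, apply (7), and shrink $\delta_0$. For $D,\tilde D$ in the closure of $\mathcal U_s$, we obtain
$$\|\Phi_sD-\Phi_s\tilde D\|\le\tfrac12\|D-\tilde D\|+c\|\Pi(D)-\Pi(\tilde D)\|. \tag{8}$$

**Step 4: successful orbits have summable errors.** Suppose a positive definite orbit converges to $D_*$. Put $e_t=\|D_t-D_*\|$ and $\bar e_t=\sup_{j\ge t}e_j$. Lemma 7 with $g_*<q<1$ gives $\sum_t\sigma_{r+1}(D_t)<\infty$. Applying (6) with $\tilde D=D_t\Pi(D_t)$ gives $\|\Xi(D_t)\|\le ce_t\sigma_{r+1}(D_t)$. Therefore
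$$\|\Pi(D_t)-\Pi_*\|\le\sum_{j\ge t}\|\Xi(D_j)\|=o(\bar e_t).$$
Now use (8) with $\tilde D=D_*+\varepsilon_tI$, for which $\|\Phi_t\tilde D-D_*\|\le c\varepsilon_t$. Taking suprema and using the monotonicity of $\varepsilon_t$ yields $\bar e_{t+N}\le\frac34\bar e_t+c\varepsilon_t$ for large $t$. Hence $\sum_te_t<\infty$.

**Step 5: successful states form a null set.** Fix a small $\delta\le\delta_0$. For $s\ge s_0$, let $\mathcal S_s$ be the Borel set of states $D_s\in\mathcal U_s$ whose orbits satisfy $\sum_{t\ge s}e_t\le\delta$. Take two such orbits, and put $\Delta_t=\|D_t-\tilde D_t\|$ and $\bar\Delta=\sup_{t\ge s}\Delta_t$. Their projectors have the same limit, so (6) gives
$$\|\Pi(D_t)-\Pi(\tilde D_t)\|\le\sum_{j\ge t}\|\Xi(D_j)-\Xi(\tilde D_j)\|\le c\delta\bar\Delta .$$
For small $\delta$, (8) then gives $\Delta_{t+N}\le\frac34\bar\Delta$ for all $t\ge s$. Thus $\bar\Delta=\max_{s\le t<s+N}\Delta_t\le c\Delta_s$. By (7),
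$$\|(D_s-\tilde D_s)^\circ\|\le c\delta\Delta_s\le\tfrac12\Delta_s .$$
If $D_s$ and $\tilde D_s$ have the same two diagonal blocks, the left side equals $\Delta_s/\sqrt2$, so they coincide. Fubini's theorem shows that $\mathcal S_s$ is null.

**Step 6: pulling back to the start.** The map $D\mapsto X(D)X(D)^\top$ is real analytic on the positive definite cone. Let $M_0=G(0)G(0)^\top$, which is positive definite because $G(0)=\mathcal A^*y/\lambda$. As $\tau\downarrow0$,
$$\tau^{-2}X(\tau D)X(\tau D)^\top\to DM_0D$$
locally in $C^1$. At $D=I$, the limit is positive definite and has the invertible derivative $H\mapsto HM_0+M_0H$. Hence neither $\det(X(D)X(D)^\top)$ nor the Jacobian determinant vanishes identically.

Outside a null set, every $T_\varepsilon$ is therefore a local diffeomorphism into the positive definite cone, and preimages of null sets are null. So for almost every $D_0$, all $D_t$ are positive definite and $D_s\notin\mathcal S_s$ for every $s\ge s_0$.

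For such a start, $\lim_tF(X_t)$ exists. If it equaled $F_*$, coercivity and uniqueness would give $X_t\to X_*$ and $D_t\to D_*$. Step 4 would then place some $D_s$ in $\mathcal S_s$, a contradiction. ∎

**Genericity of Assumption 1.** Let $\lambda>0$ and let $\mathcal A$ be injective, so that the minimizer is unique. Put $Z=X_*+G_*$. Then $X_*$ is obtained by soft thresholding the singular values of $Z$ at $1$. If none of them equals $0$ or $1$, the conditions on $G_*$ hold. The remaining $Z$ form a null set. Its image under the Lipschitz map $Z\mapsto\mathcal A^*\mathcal AX_*+\lambda G_*=\mathcal A^*y$ is also null, as is the set of rank-deficient matrices. Since $\mathcal A^*$ is surjective, the exceptional $y$ form a null set.

#### A.3.3 Proof of Proposition 3

The function $X\mapsto\operatorname{tr}(XX^\top+\varepsilon_t^2I)^{1/2}=\|(X\ \ \varepsilon_tI)\|_*$ is convex, with gradient $D_t^{-1}X_t$ at $X_t$. Expanding the quadratic part of $J$ about $X_t$ and using $D_t\succeq\varepsilon_tI$ gives
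$$J_{\varepsilon_t}(X,D_t)\le F_{\varepsilon_t}(X)+\|X-X_t\|^2/(2\varepsilon_t).$$
Also $F_{\varepsilon_{t+1}}(X_{t+1})\le\min_XJ_{\varepsilon_t}(X,D_t)$. Put $a_t=F_{\varepsilon_t}(X_t)-F_*$, and take $X=(1-\alpha)X_t+\alpha X_*$ for a minimizer $X_*$ and $\alpha\in[0,1]$. Then
$$a_{t+1}\le(1-\alpha)a_t+\alpha d\varepsilon_t+\frac{\alpha^2\|X_t-X_*\|^2}{2\varepsilon_t}. \tag{9}$$

In particular, $a_t$ is nonincreasing, $\|X_t-X_*\|\le R$, and $a_t,\varepsilon_t\le R/2$. Let $b_t=a_t-d\varepsilon_s$. If $b_T\le0$, the first claim holds. Otherwise, choose $\alpha=b_t\varepsilon_t/R^2$ for $s\le t<T$. This gives $b_{t+1}\le b_t-b_t^2\varepsilon_t/(2R^2)$, so $1/b_{t+1}\ge1/b_t+\varepsilon_t/(2R^2)$. Summing proves the first claim.

For $\varepsilon_t=\beta/t$, the first claim shows that $X_t$ approaches the solution set. For large $t$, use (9) with the nearest minimizer and $\alpha=\mu\varepsilon_t$:
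$$a_{t+1}\le\Big(1-\frac{\mu\beta}{2t}\Big)a_t+\frac{\mu d\beta^2}{t^2}.$$
Since $\mu\beta/2>1$, induction gives $a_t=O(1/t)$. ∎

#### A.3.4 Proof of Proposition 5

Impose the six constraints
$$2X_{11}+X_{22}=5,\qquad X_{11}+X_{22}+X_{31}=3,\qquad X_{12}=X_{21}=X_{13}=X_{23}=0.$$
The matrix $\bar X=\operatorname{diag}(2,1,0)$ is feasible and lies in the range of $\mathcal A^*$, so $X(I)=\bar X$. Its nuclear norm is $3$. The matrix whose only nonzero entries are $X_{11}=5/2$ and $X_{31}=1/2$ is also feasible and has nuclear norm $\sqrt{26}/2<2.55$.

Put $\bar D=\bar X$. The map $\mathcal A$ is a bijection on matrices with zero third row, so $\mathcal A\bar D\mathcal A^*$ is invertible. The certificate $G(\bar D)$ is the coefficient matrix of the second constraint, whose third column is zero. Thus Lemma 7 applies with $r=2$ and $q=1/2$.

For the unperturbed data, each plane near the range of $\bar D$ contains the columns of exactly one feasible matrix. Hence $X(D\Pi)=X(\Pi\bar D\Pi)$ for $\Pi=\Pi(D)$. By smoothness, for the perturbed data and $D\succeq0$ in a fixed neighborhood $\mathcal U$ of $\bar D$,
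$$\|X(D)-\bar X\|\le c\big(\|\Pi(D)-\Pi(\bar D)\|+\sigma_3(D)+\delta\big).$$

Initially $X_1=\bar X+O(\delta)$. As long as $D_1,\dots,D_t\in\mathcal U$, Lemma 7 bounds both $\sum_{j=1}^t\sigma_3(D_j)$ and $\|\Pi(D_t)-\Pi(\bar D)\|$ by $O(\delta)$, uniformly in $t$. Thus $X_{t+1}=\bar X+O(\delta)$, and $D_{t+1}\in\mathcal U$ if $\delta$ is small. By induction, $F(X_t)\ge2.9$ for all $t\ge1$. Surjectivity of $\mathcal A$ gives $F_*\le2.6$ for small $\delta$. ∎

#### A.3.5 Proof of Proposition 6

Near $\operatorname{diag}(0.4,0)$, use the smooth coordinates
$$X=R_{p+w}\operatorname{diag}(s,z)R_{p-w}^\top,$$
where $R_\phi$ is rotation by $\phi$ and $z$ may have either sign. Let $\tilde B=R_{p+w}^\top BR_{p-w}$. In this rotated frame, the next iterate has entries
$$Z_{ij}=\frac{h_{ij}}{1+h_{ij}}\tilde B_{ij},\qquad h_{11}=s,\quad h_{22}=|z|,\quad h_{12}=h_{21}=\frac{s+|z|}2 .$$
Consider the open set
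$$\Omega=\{0<p<\delta,\ \ |w|<p/130,\ \ |s-0.4|<p,\ \ |z|<p^2/180\}.$$
On $\Omega$,
$$Z_{11}=0.4+\tfrac57(s-0.4)+O(p^2),\qquad Z_{22}=1.2|z|+O(p^4),$$
$$Z_{21}=-\frac{p+13w}{30}+O(p^2),\qquad Z_{12}=-\frac{p-13w}{30}+O(p^2).$$
The left and right angles change by $Z_{21}/0.4+O(p^2)$ and $Z_{12}/0.4+O(p^2)$. Moreover, $s^+=Z_{11}+O(p^2)$ and $s^+z^+=\det Z$. Therefore
$$p^+=\tfrac{11}{12}p+O(p^2),\qquad w^+=-\tfrac1{12}w+O(p^2),\qquad z^+=1.2|z|-\frac{p^2-169w^2}{360}+O(p^3).$$

It follows that $360|z^+|\le1.41p^2+O(p^3)$, whereas membership in $\Omega$ requires only $360|z^+|<2(p^+)^2$. Since $2(11/12)^2>1.68$, this requirement holds for small $\delta$. The conditions on $w^+$ and $s^+$ hold because $\frac1{12}$ and $\frac57$ are both less than $\frac{11}{12}$. Thus $\Omega$ is invariant, $p$ decays geometrically, and every orbit in $\Omega$ converges to $\operatorname{diag}(0.4,0)$. ∎
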